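\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{sketchofproof}{Sketch of Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\bw}{\mathbf{w}}
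\newcommand{\pih}{\widehat{\pi}}
\newcommand{\inn}[1]{\langle #1\rangle}

\title{Provably Matching the Least-Action Annealing Curve\\ for Non-log-concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We address the choice of the interpolation curve in annealed sampling from a possibly multimodal density $\pi\propto\ee^{-V}$ on $\R^d$. Action-based guarantees apply to a curve that the user must supply, and two curves with the same endpoints can have exponentially different actions. We show that the curve need not be supplied. Let $\cA_*$ be the least action over the infinite-dimensional class of curves whose potentials are Lipschitz functions of $V(x)$, $\|x\|^2$, and any fixed number of further features. We give a polynomial-time algorithm that outputs a schedule along which annealed Langevin diffusion of duration $T$ has total-variation error at most $\sqrt{\cA_*/(8T)}+\varepsilon$. Up to $\varepsilon$, this is the known guarantee for the best curve in the class, with the same constant. No isoperimetry, mixing condition, or knowledge of the modes or normalizing constants is assumed. We also prove that the degree of the polynomial must grow linearly with the number of features, and that matching the best actual error, in place of the least action, takes exponentially many queries.
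\end{abstract}

\section{Introduction}

Annealing samples from a multimodal distribution $\pi\propto\ee^{-V}$ by following a curve $(\rho_\theta)_{\theta\in[0,1]}$ from a simple distribution $\pi_0$ to $\pi$ \citep{neal}. \citet{gtc25} identified a property of the curve that guarantees success without isoperimetry. If a Langevin diffusion follows the curve over a time $T$, its output law $\nu$ satisfies $\kl(\pi\|\nu)\le\cA/(4T)$, where $\cA$ is the Wasserstein action of the curve. By Pinsker's inequality,
\begin{equation}
\tv(\pi,\nu)\le\sqrt{\cA/(8T)}.\label{eq:known}
\end{equation}

This moves the difficulty of sampling into the choice of the curve, which that work left open. The choice matters a great deal. Standard curves can have exponential action on simple Gaussian mixtures \citep{gtc26,chenliu}. In Example~\ref{ex:spike}, every curve in the family of \citet{gtc25} has action $\ee^{\Omega(d)}$, while another curve computable from the same oracle has action $O(d)$. The natural question is therefore whether the mere \emph{existence} of a curve of small action is enough, or whether one has to know the curve.

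A direct search meets two obstacles. There are exponentially many curves to try, even on a two-parameter grid. More seriously, the action of a candidate cannot be evaluated efficiently. It depends on intermediate distributions that may be hard to sample, and a mode that no trajectory has visited can change it by an exponential factor. Even along the best curve, the Langevin diffusions may mix exponentially slowly.

We prove that existence is enough. Our algorithm replaces the action by a surrogate that involves only the part of the space that can be reached in polynomial time. The surrogate is convex, can be estimated from trajectories of polynomial length, and bounds the sampling error of every schedule. Its minimum is essentially no larger than the bound given by the least true action.

\paragraph{Contributions.} Our results are the following.
\begin{itemize}[wide=0pt]
\item In Sec.~\ref{sec:cert}, we construct this convex certificate for annealed Langevin diffusion, with no assumption on mixing (Thm.~\ref{thm:cert}).
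\item In Sec.~\ref{sec:alg}, we minimize it in polynomial time. The resulting schedule attains \eqref{eq:known}, up to an additive $\varepsilon$, with $\cA$ replaced by its infimum $\cA_*$ over a nonparametric class of curves (Thm.~\ref{thm:main}). Thus every target that admits some curve of polynomial action in the class can be sampled in polynomial time.
\item In Sec.~\ref{sec:lower}, we show that the dependence on the number of features has the right form, and that the action cannot be replaced as a benchmark by the error that a schedule actually achieves (Thm.~\ref{thm:lower}).
\end{itemize}

\paragraph{Comparison of quantitative results.} Tab.~\ref{tab} lists the action-based guarantees closest to ours. After the analysis of annealed Langevin Monte Carlo (ALMC) by \citet{gtc25}, the method was extended to annealed importance sampling (AIS) by \citet{gtc26}, to underdamped dynamics with a better dependence on the accuracy by \citet{nagler}, and to finite state spaces by \citet{he26}. Each of these results takes the curve as an input. To our knowledge, Thm.~\ref{thm:main} is the first polynomial-time guarantee in terms of the least action over a class of curves. Our polynomial has a large degree, so the earlier bounds remain preferable when a good curve is already known.

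\begin{table}[t]
\centering
\caption{Guarantees for annealing that do not assume isoperimetry.}\label{tab}
\begin{tabular}{llll}
\hline
Algorithm & Curve & Governing quantity & Output\\\hline
ALMC & given & its action & sample\\
AIS & given & its action & normalizing constant\\
Underdamped annealing & given & its action & sample\\
Finite-state annealing & given & its (weak) action & sample\\
\textbf{This paper} & \textbf{unknown} & \textbf{least action in the class} & schedule and samples\\\hline
\end{tabular}
\end{table}

\paragraph{Related works.} Three further lines of research bear on our results.
\begin{enumerate}[wide=0pt]
\item \underline{Design of annealing curves.} Optimizing the curve goes back at least to \citet{gelman}. Limitations of geometric tempering are proved in \citet{chehab}. Alternatives include power-mean curves \citep{masrani}, optimized splines \citep{syed}, neural interpolations \citep{mate}, and componentwise curves built from information about the modes \citep{chenliu}. Our concern is a global guarantee, at polynomial cost, for the search itself.
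\item \underline{Thermodynamic geometry and transport.} \citet{sivak} express the cost of a slow protocol through time correlations at equilibrium, and \citet{zhong} identify this geometry with that of optimal transport. Lem.~\ref{lem:gk} is a version of their correlation formula that needs only metastable samples. Convexity of the action is due to \citet{bb}, and our surrogate uses the Wasserstein--Fisher--Rao metric \citep{chizat,liero}. The idea of leaving a small part of the motion untransported in an annealing bound appears in the weak action of \citet{he26}.
\item \underline{Flat histograms and local stationarity.} Our first phase adjusts weights in the manner of \citet{wl}, whose algorithm is analyzed asymptotically in \citet{fort}. We do not need the weights to converge to their true values. Instead we use the observation of \citet{bala} that a time-averaged Langevin diffusion has small Fisher information whether or not it has mixed. Other uses of such locally stationary laws appear in \citet{liu}.
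\end{enumerate}

\paragraph{Notations and definitions.} We identify a measure with its density and write $\rho(g)=\int g\,\d\rho$. Integrals without a differential are Lebesgue integrals over $\R^d$. The open centered ball of radius $r$ is $\B_r$. The vectors $e_0,\dots,e_m$ are the standard basis of $\R^{m+1}$, $\mathbf 1$ is their sum, and $\odot$ is the coordinatewise product. A function is $\beta$-smooth if its Hessian has operator norm at most $\beta$. The space $C_b^\infty$ consists of bounded functions with bounded derivatives of all orders, and $H^1(\pi_0)$ of functions $g$ with $g,\nabla g\in L^2(\pi_0)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are universal unless stated otherwise. Running time counts real arithmetic operations, elementary functions, and Gaussian or uniform draws.

\section{Preliminaries}\label{sec:pre}

\subsection{Langevin Diffusion and Its Annealed Version}
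Throughout, $\pi_0=\cN(0,I)$. Other variances are covered by rescaling. Let $F=\pi_0\ee^{-U}$, where $U$ is $C^\infty$ and constant outside a compact set. The function $F$ need not be normalized. The \textbf{Langevin diffusion (LD)} for $F$ is
\[
\d X_t=\nabla\log F(X_t)\,\d t+\sqrt2\,\d B_t,
\]
with generator $\cL_F=\Delta+\inn{\nabla\log F,\nabla}$ and semigroup $(P_t)$. We use the following standard facts \citep[Chapter~3]{bgl}. The semigroup is self-adjoint in $L^2(F)$ and preserves $C_b^\infty$. For $\gamma>0$ and bounded $\ell$, the resolvent $g_*=\int_0^\infty\ee^{-\gamma t}P_t\ell\,\d t$ belongs to $H^1(\pi_0)$ and satisfies
\begin{equation}
\int(\inn{\nabla g_*,\nabla\psi}+\gamma g_*\psi)F=\int\ell\psi F\qquad\text{for all }\psi\in H^1(\pi_0).\label{eq:resolvent}
\end{equation}

The \textbf{annealed Langevin diffusion (ALD)} starts from $X_0\sim\pi_0$ and uses a time-dependent $F_t$ for $t\in[0,T]$. By \textbf{ALMC} we mean its Euler--Maruyama discretization. Suppose that the drift and its spatial derivatives are continuous in $(t,x)$, and that these derivatives are bounded. Then for $\psi\in C_b^\infty$, the function $\psi_t(x)=\E[\psi(X_T)\mid X_t=x]$ has bounded spatial derivatives and solves the backward equation $\partial_t\psi_t+\cL_{F_t}\psi_t=0$ \citep[Chapter~5]{friedman}.

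\subsection{Curves of Probability Measures and Their Action}
By a \textbf{curve} we mean an absolutely continuous map $\theta\mapsto\rho_\theta$ into the Wasserstein-2 space. Its speed $|\dot\rho|_\theta=\lim_{s\to0}W_2(\rho_{\theta+s},\rho_\theta)/|s|$ exists for almost every $\theta$, and its \textbf{action} is $\int_0^1|\dot\rho|_\theta^2\,\d\theta$.

\begin{lemma}\label{lem:ags}
For every curve, every $\psi\in C_c^\infty(\R^d)$ and all $s<t$,
\[
|\rho_t(\psi)-\rho_s(\psi)|\le\int_s^t|\dot\rho|_\theta\,\|\nabla\psi\|_{L^2(\rho_\theta)}\,\d\theta .
\]
If the $\rho_\theta$ have uniformly bounded densities on $\B_r$, this also holds for $\psi\in H_0^1(\B_r)$, with $\psi$ and $\nabla\psi$ extended by zero.
\end{lemma}
The first statement follows from the continuity equation \citep[Theorem~8.3.1]{ags} and the Cauchy--Schwarz inequality. The second follows by density of $C_c^\infty(\B_r)$.

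\section{Problem Setup}\label{sec:setup}
The scores along an annealing curve must be computable. We model this by letting the intermediate potentials be arbitrary Lipschitz functions of $k\ge2$ quantities that can be evaluated.

\begin{assumption}\label{assu}
We are given \textbf{features} $\xi=(\xi_1,\dots,\xi_k)\in C^\infty(\R^d;\R^k)$ with $\xi_1=V$, $\xi_2=\frac12\|\cdot\|^2$ and $\xi(0)=0$. For known $\beta,R\ge1$, each $\xi_j$ is $\beta$-smooth and $\|\nabla\xi_j(0)\|\le\beta R$. An oracle call at $x$ returns $\xi(x)$ and $\nabla\xi(x)$.
\end{assumption}

For $k=2$ this is the usual oracle for $V$ and $\nabla V$. The condition $\xi(0)=0$ is a normalization, and the gradient bound holds for $V$ if it has a minimizer of norm at most $R$. No bound on derivatives beyond the second enters our results.

\begin{definition}
For $L\ge1$, let $\cF_L$ be the set of probability densities $\rho\propto\exp(-\phi\circ\xi)$ with $\phi:\R^k\to\R$ an $L$-Lipschitz function. The \textbf{least action} $\cA_*\in[0,\infty]$ is the infimum of the action over all curves in $\cF_L$ from $\pi_0$ to $\pi$.
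\end{definition}

Already for $k=2$, the class contains the distributions $\exp(-\eta V-\frac\lambda2\|\cdot\|^2)$ used by \citet{gtc25}, for $\eta^2+\lambda^2\le L^2$. It also contains all power means of $\pi_0$ and $\pi$, and it is closed under mixtures. The curves need not be monotone in any parameter, and they may depend on $V$ in an arbitrary way.

Fix a duration $T\ge1$ and an accuracy $\varepsilon\in(0,\frac12]$. With a sufficiently large universal constant $C_0$, set
\begin{equation}
\delta=\frac{\varepsilon^2}{C_0},\qquad\alpha=\delta^6,\qquad\gamma=\frac\delta T,\qquad N=\lceil\delta^{-3}\rceil,\qquad r=\frac{16\sqrt{d+T}}{\alpha}.\label{eq:params}
\end{equation}
We abbreviate $\mathsf P=kd\beta RLT/\varepsilon$. The algorithm sees the class $\cF_L$ only through a finite dictionary.

\begin{definition}\label{def:dict}
A \textbf{dictionary} of size $m\ge1$ and height $H\ge1$ consists of $f_0=\pi_0$ and $f_i=\pi_0\ee^{-U_i}$ for $1\le i\le m$. Each $U_i$ is $C^\infty$, is constant outside a compact set, and satisfies $|U_i|,\|\nabla U_i\|,\|\nabla^2U_i\|\le H$. Let $Z_i=\int f_i$. A vector $b\in[0,\infty)^{m+1}$ is a \textbf{bracket} for a probability density $\rho$ if
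\[
\rho\le\sum_ib_if_i\ \text{ on }\B_r\qquad\text{and}\qquad\sum_ib_iZ_i\le1+\alpha .
\]
We require that $(1+\alpha)e_1/Z_1$ be a bracket for $\pi$.
\end{definition}

\begin{lemma}\label{lem:dict}
Under Assumption~\ref{assu}, there is an explicit dictionary with $m=\mathsf P^{O(k)}$ and $H=\mathsf P^{O(1)}$ in which every $\rho\in\cF_L$ has a bracket. Each $f_i$ is a function of $\xi$, and one oracle call determines all $f_i(x)$ and $\nabla f_i(x)$.
\end{lemma}

The proof, in App.~\ref{app:dict}, uses a soft partition of the feature space. The constants $Z_1,\dots,Z_m$ are unknown to the algorithm, and some of them may be exponentially hard to estimate.

\section{Analysis of Annealed Langevin Diffusion}\label{sec:cert}
In this section we work with a fixed dictionary and with exact diffusions. Discretization is treated in Sec.~\ref{sec:alg}.

\subsection{The Accessible Measure}
Let $z_0=1$ and $z_1,\dots,z_m\ge\ee^{-H}$ be trial normalizing constants. For $w\in\R^{m+1}$, put
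\[
F_w=\sum_{i=0}^mw_if_i/z_i,\qquad F=F_{\mathbf 1}.
\]
Start the LD for $F$ from $\pi_0$ and stop it at an independent time uniform on $[0,S]$. We call the law $\mu$ of the stopped point the \textbf{accessible measure}, and define
\[
u=\frac\mu F,\qquad\cI=\int\|\nabla\log u\|^2\,\d\mu,\qquad c_i=\E_\mu\frac{f_i}{z_iF}=\frac1{z_i}\int f_iu .
\]
The numbers $c_i$ sum to one and can be estimated by simulation. One can think of $u$ as a soft indicator of the region that the diffusion has reached.

\begin{lemma}\label{lem:access}
We have $u\in C_b^\infty$, $0<\inf u\le u\le1$, and $\cI\le(2H+\log(m+1))/S$. In particular, $c_i\le Z_i/z_i$.
\end{lemma}
\begin{proof}
By self-adjointness, the law at time $t$ is $u_tF$ with $u_t=P_t(\pi_0/F)$, and $u=\frac1S\int_0^Su_t\,\d t$. The function $\pi_0/F$ lies in $C_b^\infty$, is bounded away from zero, and is at most one. These properties pass to $u_t$ and $u$. Since $\frac{\d}{\d t}\int Fu_t\log u_t=-\int F\|\nabla u_t\|^2/u_t$, convexity of $(p,s)\mapsto\|p\|^2/s$ gives
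\[
S\,\cI\le\int Fu_0\log u_0+\int Fu_S\log\frac1{u_S}\le\log\int F\le\log(1+m\ee^{2H}).
\]
The middle step uses $u_0\le1$ and Jensen's inequality for the probability density $u_SF$.
\end{proof}

We take $S$ large enough that $\cI\le\alpha^2/(64TM)$, where $M:=10m/\alpha$. With \eqref{eq:params}, this gives
\begin{equation}
\sqrt{M\cI}+\frac2r\le\frac{\alpha}{4\sqrt T}.\label{eq:small}
\end{equation}
We say that $z$ is \textbf{calibrated} if
\begin{equation}
z_i\le\frac{4m}\alpha Z_i\ \text{ for all }i,\qquad\text{and}\qquad c_0=\pi_0(u)\ge1-\alpha .\label{eq:calib}
\end{equation}
Calibration is one-sided: $z_i$ may be exponentially smaller than $Z_i$. This is why it can always be achieved.

\begin{lemma}\label{lem:double}
Start from $z_i=\ee^{-H}$ for $i\ge1$. In each round, obtain estimates with $|\widehat c_i-c_i|\le\frac\alpha{4m}$, and double every $z_i$ with $i\ge1$ and $\widehat c_i\ge\frac{3\alpha}{4m}$. Stop if there is no such index. This procedure stops within $1+m\log_2(4m\ee^{2H}/\alpha)$ rounds, and its output is calibrated.
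\end{lemma}
\begin{proof}
Initially $z_i\le Z_i$. When $z_i$ is about to be doubled, $\frac\alpha{2m}\le c_i\le Z_i/z_i$. Hence the first condition in \eqref{eq:calib} always holds. As $Z_i\le\ee^H$, this also bounds the number of doublings. At termination $c_i\le\alpha/m$ for all $i\ge1$, so $c_0\ge1-\alpha$.
\end{proof}

\subsection{A Convex Certificate}
Fix a calibrated $z$. For $w\in(0,\infty)^{m+1}$, define the finite measure
\[
\sigma_w=uF_w=\sum_ic_iw_i\,\pih_i,\qquad\text{where }\ \pih_i=\frac{uf_i}{\int uf_i}.
\]
Two properties of these measures drive the argument. They are \emph{linear} in $w$. They are also \emph{all metastable at once}: if $w\le M\mathbf 1$, then $\sigma_w\le M\mu$, so
\begin{equation}
\int\Big\|\nabla\log\frac{\sigma_w}{F_w}\Big\|^2\d\sigma_w=\int\|\nabla\log u\|^2\,\d\sigma_w\le M\cI.\label{eq:meta}
\end{equation}
Thus $\sigma_w$ is nearly stationary for the LD for $F_w$, even when it is far from the equilibrium of that diffusion.

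We measure the cost of changing the weights $w$ at velocity $v\in\R^{m+1}$ by
\begin{equation}
\G(w,v)=\sup_{g\in H^1(\pi_0)}\Big\{2\int guF_v-\int(\|\nabla g\|^2+\gamma g^2)\,uF_w\Big\}.\label{eq:G}
\end{equation}
This is a squared Wasserstein--Fisher--Rao speed of $\sigma_w$. As a supremum of linear functions, $\G$ is jointly convex. It is nonnegative and nonincreasing in $w$, and $\G(sw,v)=\G(w,v)/s$ for $s>0$. Moreover,
\begin{equation}
\text{if }|F_v|\le\gamma\Lambda F_w,\text{ the supremum may be restricted to }|g|\le\Lambda.\label{eq:clip}
\end{equation}
Indeed, clipping $g$ to $[-\Lambda,\Lambda]$ does not decrease $2gF_v-\gamma g^2F_w$ and does not increase $\|\nabla g\|$.

We search over continuous maps $\bw=(w(\theta))_{\theta\in[0,1]}$ that are affine on each interval $[\frac{j-1}N,\frac jN]$. Such a \textbf{schedule} is identified with its values at the knots, a vector in $\R^n$ with $n=(m+1)(N+1)$. Let
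\[
\cK=[\delta,M-1]^n\subset\cK'=[\delta/2,M]^n .
\]
For $\bw\in\cK'$, let $\nu_\bw$ be the law of $X_T$ in the ALD
\begin{equation}
\d X_t=\nabla\log F_{w(t/T)}(X_t)\,\d t+\sqrt2\,\d B_t,\qquad X_0\sim\pi_0.\label{eq:ald}
\end{equation}
The drift is in closed form and does not involve $u$. The \textbf{certificate} of $\bw$ is
\begin{equation}
\Phi(\bw)=\int_0^1\Big(\frac{\G(w(\theta),w'(\theta))}{4T(1-\delta)}+16\delta\inn{c,w(\theta)}\Big)\d\theta+4\|c\odot w(0)-e_0\|_1+4\|c\odot w(1)-e_1\|_1 .\label{eq:Phi}
\end{equation}
It is a convex function of $\bw$.

\begin{theorem}\label{thm:cert}
Let $z$ be calibrated. Suppose that some curve from $\pi_0$ to $\pi$ has action $\cA<8T$ and consists of densities that have brackets. Then, for a universal constant $C$:
\begin{enumerate}[label=(\roman*),wide=0pt]
\item $2\tv(\pi,\nu_\bw)^2\le\Phi(\bw)+C\delta$ for every $\bw\in\cK$;
\item $\min_{\cK}\Phi\le\dfrac{\cA}{4T}+C\delta$.
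\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\rho_\theta)$ be the curve. Let $\zeta:\R^d\to[0,1]$ be a $\frac2r$-Lipschitz function equal to one on $\B_{r/2}$ and to zero outside $\B_r$.

\emph{Step 1: the target is accessible.} Since $W_2(\pi_0,\rho_\theta)\le\sqrt{8T}$, each $\rho_\theta$ has second moment at most $9(d+T)$. Markov's inequality gives $\rho_\theta(\zeta)\ge1-\alpha$. If $b$ is a bracket for $\rho_\theta$, then by \eqref{eq:calib} the vector $y=b\odot z$ satisfies
\begin{equation}
0\le y_i\le\frac{8m}\alpha,\qquad\rho_\theta\le F_y\text{ on }\B_r,\qquad\int F_y\le1+\alpha,\qquad\int|F_y-\zeta\rho_\theta|\le2\alpha .\label{eq:y}
\end{equation}
In particular $\rho_\theta\le MF$ on $\B_r$, so the second part of Lem.~\ref{lem:ags} applies. As $u\le1$, we have $\|\nabla u\|^2F\le\|\nabla\log u\|^2\mu$, and therefore $\|\nabla(u\zeta)\|_{L^2(\rho_\theta)}\le\sqrt{M\cI}+2/r$. By \eqref{eq:small} and \eqref{eq:calib},
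\begin{equation}
\pi(u\zeta)\ge\pi_0(u\zeta)-\sqrt{8T}\,\frac\alpha{4\sqrt T}\ge1-3\alpha .\label{eq:reach}
\end{equation}
Both $\pi$ and $\pih_1\ge uf_1/Z_1$ dominate $u\zeta\pi/(1+\alpha)$. Both $\pi_0$ and $\pih_0$ dominate $u\pi_0$. Hence
\begin{equation}
\tv(\pih_1,\pi)\le4\alpha,\qquad\tv(\pih_0,\pi_0)\le\alpha.\label{eq:ends}
\end{equation}

\emph{Step 2: proof of (i).} Fix $\varphi\in C_b^\infty$ with values in $[0,1]$, and $a\in[0,4]$. For the process \eqref{eq:ald}, let $g_t(x)=\log\E[\ee^{a\varphi(X_T)}\mid X_t=x]\in[0,4]$. Write $w=w(t/T)$ and $w'=w'(t/T)$. The backward equation becomes $\partial_tg_t=-\cL_{F_w}g_t-\|\nabla g_t\|^2$. Integration by parts then gives, away from the knots,
\[
\frac{\d}{\d t}\sigma_w(g_t)=\frac1T\int g_tuF_{w'}+\int\inn{\nabla g_t,\nabla\log u}\,\d\sigma_w-\int\|\nabla g_t\|^2\,\d\sigma_w .
\]
Use the test function $2T(1-\delta)g_t$ in \eqref{eq:G}. Since $\sigma_w$ has mass $\inn{c,w}$, the first term is at most
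\[
\frac{\G(w,w')}{4T^2(1-\delta)}+(1-\delta)\int\|\nabla g_t\|^2\,\d\sigma_w+16\gamma\inn{c,w}.
\]
By \eqref{eq:meta}, the second term is at most $\delta\int\|\nabla g_t\|^2\,\d\sigma_w+M\cI/(4\delta)$. The gradient terms cancel. We integrate over $[0,T]$ and use $\int|\sigma_w-\pih_j|\le\|c\odot w-e_j\|_1$ at the two endpoints, which yields
\[
a\,\pih_1(\varphi)-\pih_0(g_0)\le\Phi(\bw)+\frac{TM\cI}{4\delta}\le\Phi(\bw)+\delta .
\]
By \eqref{eq:ends}, we may replace $\pih_1$ by $\pi$ and $\pih_0$ by $\pi_0$ at a cost of $20\alpha$. Jensen's inequality and Hoeffding's lemma give $\pi_0(g_0)\le\log\nu_\bw(\ee^{a\varphi})\le a\nu_\bw(\varphi)+a^2/8$. Thus
\[
a\big(\pi(\varphi)-\nu_\bw(\varphi)\big)-\frac{a^2}8\le\Phi(\bw)+O(\delta).
\]
Taking the supremum over $\varphi$ and then $a=4\tv(\pi,\nu_\bw)$ proves (i).

\emph{Step 3: smoothing the unknown curve.} Reparametrize the curve so that it runs over $[\delta,1-\delta]$, and extend it by $\pi_0$ and $\pi$ to all $\theta\in\R$. Now $\int_\R|\dot\rho|_\theta^2\,\d\theta=\cA/(1-2\delta)$. Choose $y(\theta)$ as in \eqref{eq:y}, with $y(\theta)=e_0$ for $\theta\le\delta$ and $y(\theta)=(1+\alpha)z_1e_1/Z_1$ for $\theta\ge1-\delta$. A Borel choice exists, because the sets of brackets lie in a fixed compact set and their graph is closed by weak continuity of the curve.

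Let $\kappa(s)=\frac1{2\delta^2}\ee^{-|s|/\delta^2}$, so that $\int\kappa=1$ and $|\kappa'|=\delta^{-2}\kappa$. Convolving in $\theta$, define
\[
\bar w=\kappa*y+\delta\mathbf 1,\qquad\bar\rho=\kappa*\rho,\qquad E=\kappa*|\dot\rho|^2 .
\]
Then $\bar w_i\in[\delta,M-1]$, $|\bar w_i'|\le\delta^{-2}\bar w_i$, and $\bar\rho_\theta\le F_{\bar w(\theta)}$ on $\B_r$. We claim that
\begin{equation}
\G(\bar w(\theta),\bar w'(\theta))\le(1+\delta)E(\theta)+5\delta T.\label{eq:Gbound}
\end{equation}
By \eqref{eq:clip}, it suffices to consider $|g|\le\Lambda_0:=T\delta^{-3}$. Put $\psi=gu\zeta\in H_0^1(\B_r)$ and $\sigma=\sigma_{\bar w(\theta)}$. The last bound in \eqref{eq:y} gives
\[
\int guF_{\bar w'(\theta)}\le2\alpha\Lambda_0\delta^{-2}+\int_\R\kappa'(\theta-s)\rho_s(\psi)\,\d s\le2\delta T+\sqrt{E(\theta)}\,\|\nabla\psi\|_{L^2(\bar\rho_\theta)} .
\]
In the second inequality we integrated by parts in $s$, and then applied Lem.~\ref{lem:ags} and the Cauchy--Schwarz inequality. Since $u^2\zeta^2\bar\rho_\theta\le\sigma$, the product rule, \eqref{eq:meta} and \eqref{eq:small} show that
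\[
\|\nabla\psi\|_{L^2(\bar\rho_\theta)}\le\|\nabla g\|_{L^2(\sigma)}+\Lambda_0\Big(\sqrt{M\cI}+\frac2r\Big)\le\|\nabla g\|_{L^2(\sigma)}+\frac{\delta^3\sqrt T}4 .
\]
The expression in \eqref{eq:G} is therefore at most $E+4\delta T+\frac12\delta^3\sqrt{TE}$, which proves \eqref{eq:Gbound}.

\emph{Step 4: proof of (ii).} Let $\bw\in\cK$ interpolate $\bar w$ at the knots. Between consecutive knots, each $\bar w_i$ varies by a factor of at most $\ee^\delta$. So on such an interval, $w(\theta)$ is at least $\ee^{-\delta}$ times the average of $\bar w$, while $w'(\theta)$ equals the average of $\bar w'$. Monotonicity, scaling and convexity of $\G$ give
\[
\int_0^1\G(w,w')\,\d\theta\le\ee^\delta\int_0^1\G(\bar w,\bar w')\,\d\theta\le\ee^\delta\Big(\frac{1+\delta}{1-2\delta}\cA+5\delta T\Big)=\cA+O(\delta T).
\]
It remains to check that the other terms of $\Phi(\bw)$ are $O(\delta)$. We have $\inn{c,y(\theta)}=\int uF_{y(\theta)}\le2$ and $\inn{c,\delta\mathbf 1}=\delta$, which handles the linear term. For $\theta\le\delta$, \eqref{eq:calib} gives $\|c\odot y(\theta)-e_0\|_1\le\alpha$. For $\theta\ge1-\delta$, \eqref{eq:reach} gives
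\[
c_1y_1(\theta)=(1+\alpha)\int uf_1/Z_1\in[1-3\alpha,1+\alpha],
\]
so $\|c\odot y(\theta)-e_1\|_1\le3\alpha$. Finally, $\kappa$ puts mass at most $\delta$ outside $[-\delta,\delta]$. Hence both endpoint terms are $O(\delta)$.
\end{proof}

The inequality $u\le1$ is what preserves the constant. Passing from $\rho_\theta$ to its accessible part $u\rho_\theta$ cannot increase the kinetic energy, and it violates the continuity equation only through $\nabla u$, which is small. In the other direction, mass that the diffusion cannot reach has no effect on the sampler, and the certificate ignores it.

\section{Analysis of the Learning Algorithm}\label{sec:alg}
We now show that $\Phi$ can be estimated from trajectories, describe the algorithm, and bound its complexity.

\subsection{Estimating the Certificate}
Let $\Lambda=2NM/(\delta\gamma)$. For every $\bw\in\cK'$ we have $|w_i'|\le NM$, and hence $|F_{w'}|\le\gamma\Lambda F_w$.

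\begin{lemma}\label{lem:gk}
Let $w\in[\delta/2,M]^{m+1}$ and $\|v\|_\infty\le NM$. Draw $X\sim\mu$. Run the LD for $F_w$ from $X$ for an independent exponential time of rate $\gamma$, and call the endpoint $X'$. Then
\[
\widehat\G=\frac1\gamma\cdot\frac{F_v(X)}{F(X)}\cdot\frac{F_v(X')}{F_w(X')}
\]
satisfies $|\widehat\G|\le\Lambda^2$ and $|\E\widehat\G-\G(w,v)|\le6M\Lambda^2\sqrt\cI$.
\end{lemma}
\begin{proof}
Let $\ell=F_v/F_w$, so $|\ell|\le\gamma\Lambda$ and $|\widehat\G|\le NM\Lambda\le\Lambda^2$. Let $g_*$ be the resolvent of $\ell$ for the LD for $F_w$. Then $|g_*|\le\Lambda$ and $\E\widehat\G=\sigma_w(\ell g_*)\le M\Lambda^2$.

Write $\cQ(g,g')=\int(\inn{\nabla g,\nabla g'}+\gamma gg')\,\d\sigma_w$ and $q=\cQ(g_*,g_*)$. For $g\in H^1(\pi_0)$ with $|g|\le\Lambda$, apply \eqref{eq:resolvent} with $\psi=gu$ to get
\[
\sigma_w(\ell g)=\cQ(g,g_*)+\operatorname{err}(g),\qquad\operatorname{err}(g)=\int g\inn{\nabla g_*,\nabla\log u}\,\d\sigma_w .
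\]
By \eqref{eq:meta}, $|\operatorname{err}(g)|\le\bar e:=\Lambda\sqrt{qM\cI}$. Taking $g=g_*$ shows that $|\E\widehat\G-q|\le\bar e$. It follows that $q\le M\Lambda^2+\frac12q+\frac12M\Lambda^2\cI$, so $q\le3M\Lambda^2$. Finally, by \eqref{eq:clip},
\[
\G(w,v)=\sup_{|g|\le\Lambda}\{q-\cQ(g-g_*,g-g_*)+2\operatorname{err}(g)\}\in[q-2\bar e,q+2\bar e].
\]
Thus the bias is at most $3\bar e\le6M\Lambda^2\sqrt\cI$.
\end{proof}

To estimate $\Phi(\bw)$, we draw $\theta$ uniformly from $[0,1]$ and replace the integral in \eqref{eq:Phi} by its integrand at $\theta$. We then replace $\G$ by $\widehat\G$, and $c$ by an empirical mean. Call the result $\widehat\Phi(\bw)$. The constants $M$ and $\Lambda$ do not depend on $S$. By Lem.~\ref{lem:access}, a polynomial $S$ therefore makes the bias in Lem.~\ref{lem:gk} smaller than any prescribed inverse polynomial.

\subsection{The Algorithm}
Alg.~\ref{alg} first calibrates $z$. It then minimizes $\Phi$ with the one-point gradient estimator of \citet{fkm}. All diffusions are simulated by the Euler--Maruyama scheme. The remaining parameters are specified in App.~\ref{app:main}, and none of them depends on $\cA_*$.

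\begin{algorithm}[h]
\caption{Learning an Annealing Schedule}\label{alg}
\KwIn{Oracle for $\xi$, constants $\beta,R,L$, duration $T$, accuracy $\varepsilon$.}
Form the dictionary of Lem.~\ref{lem:dict}\;
Run the doubling procedure of Lem.~\ref{lem:double}, for at most the number of rounds stated there, and fix the resulting $z$\;
Choose any $\bw^1\in\cK$\;
\For{$j=1,\dots,J$}{
Draw $\omega$ uniformly from the unit sphere of $\R^n$\;
Let $\bw^{j+1}$ be the projection onto $\cK$ of $\bw^j-\tau\,\frac ns\,\widehat\Phi(\bw^j+s\omega)\,\omega$\;
}
\KwOut{$z$ and $\bw=\frac1J\sum_{j=1}^J\bw^j$, which define the ALD \eqref{eq:ald}.}
\end{algorithm}

\subsection{Convergence Analysis of the Algorithm}
The following is our main result. Its full proof is in App.~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assu}, let $T\ge1$ and $\varepsilon\in(0,\frac12]$. Alg.~\ref{alg} uses $(kd\beta RLT/\varepsilon)^{O(k)}$ oracle calls and arithmetic operations. With probability at least $1-\varepsilon$, it returns a schedule $\bw$ such that
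\[
\tv(\pi,\nu_\bw)\le\sqrt{\frac{\cA_*}{8T}}+\varepsilon .
\]
Afterwards, each run of ALMC along $\bw$ samples from $\nu_\bw$ within total-variation distance $\varepsilon$ using $(kd\beta RLT/\varepsilon)^{O(1)}$ oracle calls.
\end{theorem}

\begin{sketchofproof}
The bound is trivial if $\cA_*\ge8T$. Otherwise, Lems.~\ref{lem:dict} and~\ref{lem:double} supply the hypotheses of Thm.~\ref{thm:cert}. The function $\Phi$ is convex and polynomially bounded on a box, and Lem.~\ref{lem:gk} gives an estimator of it with small bias. Stochastic gradient descent therefore finds $\bw$ with $\Phi(\bw)\le\min_\cK\Phi+\delta$. The two parts of Thm.~\ref{thm:cert} then give $2\tv(\pi,\nu_\bw)^2\le\cA_*/(4T)+O(\delta)$.\qed
\end{sketchofproof}

In particular, suppose that only an upper bound $\bar\cA\ge\max\{\cA_*,1\}$ is known. Taking $T=\bar\cA/\varepsilon^2$ gives a sampler with total-variation error at most $4\varepsilon$ and total cost
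\begin{equation}
(kd\beta RL\bar\cA/\varepsilon)^{O(k)}.\label{eq:sampler}
\end{equation}
For $k=2$, this is a polynomial-time algorithm that uses nothing but $V$ and $\nabla V$.

The theorem concerns the sampling error of the learned schedule. It does not assert that the normalized densities $F_{w(\theta)}/\int F_{w(\theta)}$ form a curve of small action, since they may have modes that are never visited. The learned potentials are again functions of $\xi$, but their smoothness constant may be polynomially larger than that of the best curve.

The next example shows that minimizing over $\cF_L$ can gain an exponential factor over the best choice of $\eta(\cdot)$ and $\lambda(\cdot)$. It is an off-center version of the spike-and-slab example of \citet{skilling}. The proof is in App.~\ref{app:example}.

\begin{example}\label{ex:spike}
Let $\pi=\frac12\cN(y,I)+\frac12\cN(y,\frac1{16}I)$ with $\|y\|^2=d$ and $d$ large. Assumption~\ref{assu} holds with $k=2$, $\beta=O(d)$ and $R=1$. Every curve from $\pi_0$ to $\pi$ of the form $\rho_\theta\propto\exp(-\eta(\theta)V-\frac{\lambda(\theta)}2\|\cdot\|^2)$, with $\eta\in[0,1]$ and $\lambda\ge0$, has action $\ee^{\Omega(d)}$. In contrast, $\cA_*\le4d$ for $L=16$.
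\end{example}

\section{Lower Bounds}\label{sec:lower}
One might hope to strengthen Thm.~\ref{thm:main} in two ways. The first is to remove $k$ from the exponent. The second is to compete with the schedule that has the smallest actual error, since \eqref{eq:known} is only an upper bound. Neither is possible. Below, a \emph{sampler} is any randomized algorithm with a fixed budget of oracle calls whose output is within total-variation distance $\frac14$ of each target in the stated family.

\begin{theorem}\label{thm:lower}
There are families of instances satisfying Assumption~\ref{assu} with $R=1$ and the following properties.
\begin{enumerate}[label=(\roman*),wide=0pt]
\item For each fixed $k\ge4$ and all large $\beta=L$, every instance has $\cA_*=O(1)$, and every sampler needs $\Omega(\beta^{(k-2)/4})$ oracle calls. Here the constants depend on $k$.
\item For $k=5$ and all large $d$, we have $\beta=O(d)$, and every sampler needs $\Omega(2^d)$ oracle calls. Yet for each instance there is an ALD of duration at most $d+1$ with total-variation error $o(1)$. Its potential is piecewise constant in time and is a linear combination of the five features with coefficients $O(d^5)$.
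\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:lower}. Part (i) matches the exponent in \eqref{eq:sampler} up to a constant factor. In part (ii), the schedule drives the particle far from equilibrium and uses its coordinates as a memory, into which it writes the location of a hidden mode one bit at a time. So a successful schedule can carry information that takes exponentially many queries to find. By Thm.~\ref{thm:main}, a curve of polynomial action built from a fixed number of features never gives such an advantage.

\section{Conclusions and Future Work}
We have shown that, for a fixed number of features, the action bound of the best annealing curve can be attained in polynomial time without knowing that curve. The proof combines a one-sided calibration of normalizing constants with a convex certificate built on metastable measures. The result is one of complexity theory: we have not optimized the exponents, and we make no claim about practical efficiency. It would be interesting to determine the sharp dependence on the size of the dictionary, to learn potentials as smooth as those of the best curve, and to obtain the guarantee in KL divergence. Another direction is to find structured classes with many features for which the exponential dependence on $k$ can be avoided.

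\appendix

\section{Proof of Lem.~\ref{lem:dict}}\label{app:dict}

\paragraph{Construction.} On $\B_{r+1}$, the features take values in the cube $[-Q,Q]^k$, where $Q=\beta R(r+1)+\frac\beta2(r+1)^2$. Let $D=2\sqrt k\,Q$ be its diameter and put $\iota=\alpha/(64L)$. Let $a_2,\dots,a_m$ be a grid in the cube such that every point of the cube is within $\iota$ of the grid. We can take $m=\mathsf P^{O(k)}$. Define
\[
K=\frac{2LD+\log(16m/\alpha)}{3\iota^2},\qquad p_i(a)=\frac{\exp(-K\|a-a_i\|^2)}{\sum_{j=2}^m\exp(-K\|a-a_j\|^2)}\quad(i\ge2),
\]
and let $p_1(a)=\exp(a^{(2)}-a^{(1)})$, where superscripts denote coordinates. Let $\chi:\R^d\to[0,1]$ be a smooth radial function, equal to one on $\B_r$ and to zero outside $\B_{r+1}$, with first and second derivatives $O(1)$. For $1\le i\le m$, set
\[
U_i=-\chi\log p_i(\xi)+(1-\chi)K .
\]
Each $U_i$ is a function of $\xi$, because $\chi$ is a function of $\xi_2$. It equals $K$ outside $\B_{r+1}$. On the cube, $\log p_i$ and its first two derivatives are bounded by a fixed polynomial in $K$ and $D$. The chain rule gives $H=\mathsf P^{O(1)}$. A weighted geometric mean of two numbers is at most their sum, so
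\begin{equation}
f_i=\pi_0\,p_i(\xi)\ \text{ on }\B_r,\qquad f_i\le\pi_0\big(p_i(\xi)1_{\B_{r+1}}+\ee^{-K}\big)\ \text{ on }\R^d.\label{eq:fi}
\end{equation}
We also record that $\pi_0(\B_r)\ge\frac12$ and $\ee^{-K}\le\ee^{-3K\iota^2}=\frac{\alpha}{16m}\ee^{-2LD}$.

\paragraph{The target.} We have $\pi=\pi_0\,p_1(\xi)/Z'$, where $Z'=\int\pi_0\,p_1(\xi)\ge\frac12\ee^{-Q}$. By \eqref{eq:fi}, $Z_1\le Z'+\ee^{-K}\le(1+\alpha)Z'$. Hence $\pi\le(1+\alpha)f_1/Z_1$ on $\B_r$, as Definition~\ref{def:dict} requires.

\paragraph{Brackets.} Any $\rho\in\cF_L$ can be written as $\rho=\pi_0\,q(\xi)$ with $\log q$ a $2L$-Lipschitz function. Fix $a$ in the cube. The indices $i\ge2$ with $\|a-a_i\|>2\iota$ carry total weight $\sum p_i(a)\le m\ee^{-3K\iota^2}=\frac\alpha{16}\ee^{-2LD}$, and they satisfy $q(a_i)\le\ee^{2LD}q(a)$. The other indices satisfy $|\log q(a_i)-\log q(a)|\le\alpha/16$. Therefore
\[
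\Big(1-\frac\alpha8\Big)q(a)\le\sum_{i\ge2}q(a_i)p_i(a)\le\Big(1+\frac\alpha5\Big)q(a).
\]
Take $b_0=b_1=0$ and $b_i=(1+\frac\alpha4)q(a_i)$ for $i\ge2$. By \eqref{eq:fi}, $\sum_ib_if_i\ge\rho$ on $\B_r$. Since $\pi_0(\B_r)\ge\frac12$, we have $q\le2$ at some point of the cube, so $\sum_ib_i\le4m\ee^{2LD}$. Using \eqref{eq:fi} once more,
\[
\sum_ib_iZ_i\le\Big(1+\frac\alpha4\Big)\Big(1+\frac\alpha5\Big)+\ee^{-K}\sum_ib_i\le1+\frac\alpha2+\frac\alpha4 .
\]
Thus $b$ is a bracket for $\rho$.\hfill$\square$

\section{Proofs for the Learning Algorithm}\label{app:main}

\subsection{Discretization}
\begin{lemma}\label{lem:euler}
Let $t\mapsto w(t)\in(0,\infty)^{m+1}$ be piecewise affine on $[0,T']$, with $N'$ pieces and with jumps allowed. Consider the ALD for $F_{w(t)}$ started from $\pi_0$. The KL divergence from its path law to that of the continuously interpolated Euler--Maruyama scheme with step $h\le1$ is
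\[
O\big(H^4(d+H^2)T'h+H^2N'\sqrt h\big).
\]
\end{lemma}
\begin{proof}
The drift is $-x-a_t(x)$. Here $a_t(x)$ is the mean of $\nabla U_i(x)$ when the index $i$ has probability proportional to $w_i(t)f_i(x)/z_i$, and $U_0=0$. Thus $\|a_t\|\le H$, the map $a_t$ is $(H+H^2)$-Lipschitz, and $\|\partial_ta_t\|\le H\max_i|w_i'/w_i|$.

The process stays within distance $H$ of a stationary Ornstein--Uhlenbeck process, so $\E\|X_t\|^2\lesssim d+H^2$. Let $t_-$ be the last grid time before $t$. Then $\E\|X_t-X_{t_-}\|^2\lesssim(d+H^2)h$.

For a positive affine function on an interval, the absolute logarithmic derivative is at most the inverse distance to the nearer endpoint. Hence $\|a_t-a_{t_-}\|_\infty\le H\sqrt h$ whenever $[t_-,t]$ is at distance at least $\sqrt h$ from all endpoints of pieces. The remaining times have measure $O(N'\sqrt h)$, and there $\|a_t-a_{t_-}\|_\infty\le2H$. By Girsanov's theorem, the KL divergence is at most
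\[
\frac14\int_0^{T'}\E\|X_t+a_t(X_t)-X_{t_-}-a_{t_-}(X_{t_-})\|^2\,\d t ,
\]
and the claim follows.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
In this proof, ``polynomial'' means bounded by a fixed polynomial in $m,H,d,T,1/\varepsilon$. By Lem.~\ref{lem:dict}, such a quantity is $\mathsf P^{O(k)}$.

\paragraph{Parameters.} Dropping the gradient term in \eqref{eq:G} shows that $\G\le\gamma\Lambda^2M$ along every $\bw\in\cK'$. Together with Lem.~\ref{lem:gk}, this gives a number $C_\Phi=O(M\Lambda^2)$, with $C_\Phi\ge1$, such that $0\le\Phi\le C_\Phi$ and $|\widehat\Phi|\le C_\Phi$ on $\cK'$. The diameter of $\cK$ is at most $D_\cK=M\sqrt n$. Set
\[
s=\frac{\delta^3}{24C_\Phi},\qquad\epsilon_0=\frac{\delta^2s}{3nD_\cK},\qquad J=\Big\lceil\Big(\frac{C_\Phi}{\epsilon_0}\Big)^2\Big\rceil,\qquad\tau=\frac{sD_\cK}{nC_\Phi\sqrt J}.
\]
None of these depends on $S$ or $z$. By Lem.~\ref{lem:access}, a polynomial $S$ ensures both $\cI\le\alpha^2/(64TM)$ and $6M\Lambda^2\sqrt\cI\le\epsilon_0/4$, for every $z$ that the algorithm can encounter.

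\paragraph{Calibration.} Each $c_i$ is the mean under $\mu$ of a function with values in $[0,1]$. By Lem.~\ref{lem:euler} and Pinsker's inequality, we can sample from $\mu$ within total-variation distance $\alpha/(8m)$ at polynomial cost. By Hoeffding's inequality and a union bound, polynomially many fresh samples per round give the accuracy required in Lem.~\ref{lem:double} in all rounds, with probability at least $1-\delta$. We condition on a calibrated output $z$.

\paragraph{Bias of the estimator.} We arrange that $|\E\widehat\Phi(\bw)-\Phi(\bw)|\le\epsilon_0$ on $\cK'$. There are four sources of bias, and each is at most $\epsilon_0/4$ at polynomial cost.
\begin{enumerate}[wide=0pt]
\item The bias in Lem.~\ref{lem:gk} is controlled by the choice of $S$.
\item We set $\widehat\G=0$ if the exponential time exceeds $\gamma^{-1}\log(4C_\Phi/\epsilon_0)$. This happens with probability $\epsilon_0/(4C_\Phi)$.
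\item Given the two random times, $(X,X')$ is read off an ALD with two constant pieces. By Lem.~\ref{lem:euler}, we can simulate it within total-variation distance $\epsilon_0/(8C_\Phi)$.
\item The terms containing $c$ are $O(M)$-Lipschitz in $c$ for the $\ell^1$ norm. Polynomially many approximate samples from $\mu$ make $\E\|\widehat c-c\|_1$ a small enough multiple of $\epsilon_0/M$.
\end{enumerate}

\paragraph{Optimization.} The function $\Phi$ is convex with values in $[0,C_\Phi]$ on the $\frac\delta2$-neighborhood of $\cK$. It is therefore $(4C_\Phi/\delta)$-Lipschitz on the $\frac\delta4$-neighborhood. Let $\Phi_s(\bw)$ be the average of $\Phi$ over the ball of radius $s$ around $\bw$. Then $\Phi_s$ is convex, and $|\Phi_s-\Phi|\le\delta^2/6$ on $\cK$. By the divergence theorem, $\nabla\Phi_s(\bw)=\frac ns\E[\Phi(\bw+s\omega)\omega]$.

The search direction in Alg.~\ref{alg} thus has norm at most $nC_\Phi/s$, and its conditional mean is within $n\epsilon_0/s$ of $\nabla\Phi_s(\bw^j)$. For a minimizer $\bw^*$ of $\Phi$ on $\cK$, nonexpansiveness of the projection and convexity give
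\[
\E\|\bw^{j+1}-\bw^*\|^2\le\E\|\bw^j-\bw^*\|^2-2\tau\,\E[\Phi_s(\bw^j)-\Phi_s(\bw^*)]+\frac{2\tau n\epsilon_0D_\cK}s+\Big(\frac{\tau nC_\Phi}s\Big)^2 .
\]
Summing over $j$ and applying Jensen's inequality to the output $\bw$,
\[
\E\big[\Phi(\bw)-\min_\cK\Phi\big]\le\frac{nC_\Phi D_\cK}{s\sqrt J}+\frac{n\epsilon_0D_\cK}s+\frac{\delta^2}3\le\delta^2 .
\]
By Markov's inequality, $\Phi(\bw)\le\min_\cK\Phi+\delta$ with probability at least $1-\delta$.

\paragraph{Conclusion.} The two good events have probability at least $1-2\delta\ge1-\varepsilon$, and they do not refer to any curve. Suppose that they hold and that $\cA_*<8T$. By Lem.~\ref{lem:dict}, Thm.~\ref{thm:cert} applies to every curve in $\cF_L$ from $\pi_0$ to $\pi$ with action $\cA<8T$. Letting $\cA$ decrease to $\cA_*$ gives
\[
2\tv(\pi,\nu_\bw)^2\le\frac{\cA_*}{4T}+(2C+1)\delta\le\frac{\cA_*}{4T}+2\varepsilon^2,
\]
provided that $C_0$ in \eqref{eq:params} is large enough. This implies the stated bound.

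Finally, the bound in Lem.~\ref{lem:euler} does not involve $m$. So \eqref{eq:ald} can be simulated within total-variation distance $\varepsilon$ in a number of steps that is a fixed polynomial in $H,d,T,N,1/\varepsilon$, which is $\mathsf P^{O(1)}$. Each step uses one oracle call.\hfill$\square$

\section{Proof of Example~\ref{ex:spike}}\label{app:example}
Let $q=\frac12\|x-y\|^2$. Up to an additive constant, $V=\Psi(q)$ with $\Psi(q)=-\log(\ee^{-q}+4^d\ee^{-16q})$. We have $1\le\Psi'\le16$ and $|\Psi''(q)|\lesssim\min\{1,4^d\ee^{-15q}\}$. Hence $\|\nabla^2V\|\le16+2q|\Psi''(q)|=O(d)$ and $\|\nabla V(0)\|\le16\sqrt d$.

\paragraph{Upper bound.} The quantity $q$ is a $1$-Lipschitz function of $V$. First follow $\cN(ty,I)\propto\exp(-(1-t)\xi_2-tq)$ for $t$ from $0$ to $1$. Then follow $\frac12\cN(y,I)+\frac12\cN(y,s^2I)$ for $s$ from $1$ to $\frac14$, whose potential is $16$-Lipschitz in $q$. This curve lies in $\cF_{16}$ and has length at most $2\sqrt d$. At constant speed its action is at most $4d$.

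\paragraph{Lower bound.} Let $\Sigma=\{d/4\le\|x-y\|^2\le d/2\}$. As densities, $\pi\le\cN(y,I)$ on $\Sigma$, and $\pi\ge\frac12\cN(y,I)$ everywhere. So for $\rho\propto\exp(-\eta V-\frac\lambda2\|\cdot\|^2)$ we have $\rho(\Sigma)\le2\Pr(X\in\Sigma)$, where
\[
X=ty+sG,\qquad G\sim\cN(0,I),\qquad t=\frac\eta{\eta+\lambda}\le s^2=\frac1{\eta+\lambda}.
\]
With probability $1-\ee^{-\Omega(d)}$, both $\|G\|^2\ge0.9d$ and $|\inn{G,y}|\le0.1d$. On this event,
\[
\|X-y\|^2\ge0.8d\big((1-t)^2+s^2\big)\ge0.8d\big((1-t)^2+t\big)\ge0.6d .
\]
Thus $\rho(\Sigma)\le\ee^{-\Omega(d)}$, uniformly in $\eta$ and $\lambda$.

We finish with a test function, as in \citet[Lemma~2.1]{chenliu}. Take a smooth $\psi$ with values in $[0,1]$, equal to one inside the inner boundary of $\Sigma$ and to zero outside the outer one, with $\|\nabla\psi\|\lesssim1$. Then $\pi(\psi)-\pi_0(\psi)\ge\frac12-o(1)$. By Lem.~\ref{lem:ags}, this difference is at most $\sqrt\cA\,\ee^{-\Omega(d)}$.\hfill$\square$

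\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}
Both parts use the standard device of hiding a mode; see \citet{hezhang} for lower bounds of this type. Suppose that $E_1,\dots,E_J$ are disjoint sets, that the oracle of the $j$-th instance agrees with a fixed null oracle outside $E_j$, and that the $j$-th target gives $E_j$ mass at least $\frac12$. Run a sampler with budget $n$ on the null oracle. For each $j$, a query or the output must fall in $E_j$ with probability at least $\frac14$, since until then the run is the same as on instance $j$. Summing over $j$ gives
\begin{equation}
n+1\ge J/4.\label{eq:needle}
\end{equation}

\paragraph{Proof of (i).} Constants in this paragraph depend on $k$. Let $d=k-2$ and $\xi=(V,\frac12\|x\|^2,x_1,\dots,x_d)$. Fix $0\le\psi\in C_c^\infty(\B_1)$ such that $b=\psi^d$ is a probability density. For $\|y\|\le1$ and $0<a\le1$, let $b_{y,a}=a^{-d}b((\cdot-y)/a)$. The mixture $\frac12\pi_0+\frac12b_{y,a}$ has potential
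\[
V_{y,a}=\tfrac12\|\cdot\|^2-\log(1+\Psi^d),\qquad\Psi=a^{-1}\psi((\cdot-y)/a)\,\pi_0^{-1/d}.
\]
We have $\|\nabla\Psi\|\lesssim a^{-2}$ and $\|\nabla^2\Psi\|\lesssim a^{-3}$, and $t\mapsto\log(1+t^d)$ has bounded first and second derivatives on $[0,\infty)$. So $\log(1+\Psi^d)$ is $O(a^{-2})$-Lipschitz and $O(a^{-4})$-smooth.

Take $a$ to be a large constant times $\beta^{-1/4}$. Choose $\Omega(a^{-d})$ centers $y$ with $\frac12\le\|y\|\le1$ whose balls of radius $a$ are disjoint, and take the targets $V=V_{y,a}$. They satisfy Assumption~\ref{assu}, and \eqref{eq:needle} gives the lower bound.

To bound $\cA_*$, first follow $\rho_\theta=(1-\frac\theta2)\pi_0+\frac\theta2b$. This piece does not depend on $y$ or $a$. It has finite action: if $g\in H^1(\pi_0)$ solves $\cL_{\pi_0}g=1-b/\pi_0$, then it is generated by the velocity $\pi_0\nabla g/(2\rho_\theta)$, and $\rho_\theta\ge\pi_0/2$. Next follow $\frac12\pi_0+\frac12b_{\theta y,1-\theta+\theta a}$, which has speed at most $2$. Both pieces lie in $\cF_L$ for large $L=\beta$, so $\cA_*=O(1)$.

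\paragraph{Proof of (ii).} Write $x=(s,y)\in\R\times\R^{d-1}$ and let $D=10d$. Fix a smooth even $\chi:\R\to[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For $p\in\{\pm1\}^{d-1}$, let $x_p=(0,Dp)$ and $\chi_p(x)=\chi(\|x-x_p\|/D)$, and define
\[
V_p(x)=(1-\chi_p(x))\frac{\|x\|^2}2+\chi_p(x)\Big(\frac{\|x-x_p\|^2}2-d\Big).
\]
The two quadratics differ by an affine function. On the support of $\chi_p$, this function has size $O(D^2d)$ and gradient $O(D\sqrt d)$. Hence $V_p$ is $O(d)$-smooth. Also $\ee^{-V_p}\le\ee^{-\|x\|^2/2}+\ee^{d-\|x-x_p\|^2/2}$, and $\ee^{-V_p}$ equals the second summand within distance $D/2$ of $x_p$. So the target is within $o(1)$ of $\cN(x_p,I)$ in total variation. The features are
\[
V_p,\qquad\tfrac12\|x\|^2,\qquad s,\qquad\tfrac12s^2,\qquad\xi_5=\sum_{j=1}^{d-1}\chi(2(s-j))\,\chi\Big(\frac{y_j}{4D}\Big)\,y_j .
\]
The last four do not depend on $p$. The feature $\xi_5$ is $O(d)$-smooth, and it equals $y_j$ when $|s-j|\le\frac14$ and $|y_j|\le2D$. The open balls of radius $D$ around the points $x_p$ are disjoint, so \eqref{eq:needle} gives the bound $\Omega(2^d)$.

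We now give the successful schedule. Let $t_0=d^{-3}$. In stage $j=1,\dots,d-1$, use the potential $\frac{d^4}2(s-j)^2+\frac12\|y\|^2$ for time $t_0$, and then the same potential minus $Dp_j\xi_5/t_0$ for time $t_0$. After the last stage, use $V_p$ for time $d$. Up to additive constants, these potentials are linear in the features with coefficients $O(d^5)$.

Compare this ALD with the Gaussian process that has the same initial point and Brownian motion, in which $\xi_5$ is replaced by $y_j$ during stage $j$, and $V_p$ by $\frac12\|x-x_p\|^2$. With probability $1-o(1)$, the Gaussian process has the following properties.
\begin{enumerate}[wide=0pt]
\item For every $j$, $|s-j|<\frac14$ throughout the second half of stage $j$. Indeed, the first half contracts the initial distance by $\ee^{-d}$. The noise within a stage is at most $2\sqrt2$ times the largest Brownian increment over that stage, which lasts only $2d^{-3}$.
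\item During the stages, $y$ is a stationary Ornstein--Uhlenbeck process plus a deterministic shift. The $j$-th coordinate of the shift has size at most $D$ and ends at $(1-O(d^{-2}))Dp_j$. Hence all $|y_j|<2D$ during the stages, and $\|x-x_p\|\le2d$ at their end.
\item In the final period, the process is an Ornstein--Uhlenbeck process centered at $x_p$. Its noise term stays below $3d$, so $\|x-x_p\|<D/2$.
\end{enumerate}
On this event the two drifts agree along the whole path, so the two processes coincide. After time $d$, an Ornstein--Uhlenbeck process started within $2d$ of $x_p$ has law within $o(1)$ of $\cN(x_p,I)$ in total variation. The output of the ALD is therefore within $o(1)$ of the target.\hfill$\square$

\end{document}
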